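# Adaptive and Locally Minimax Log-Concave Density Estimation in Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kur and Guntuboyina (2025) showed that for $d\ge5$ the log-concave MLE has risk of order $n^{-4/d}$, up to logarithms, over densities on the cube that are bounded below and have a fixed number of log-affine pieces. They conjectured that some efficient estimator attains the parametric rate up to logarithms. We prove this conjecture for the squared Hellinger loss, as a special case of a theorem about all log-concave densities.

For every fixed $d$, we construct a randomized estimator that uses $O_d(n^3)$ real-number operations. Its risk at every log-concave $f$ is at most $C_d\inf_k\{\delta_k(f)+k\log^2 n/n\}$, where $\delta_k(f)$ is the error of approximating $f$ by a function that is log-affine or zero on each of $k$ convex cells.

We also prove a lower bound at every log-concave $f$. Let $R_n(f)=\inf_k\{\delta_k(f)+k/n\}$. The minimax risk over the log-concave densities within Hellinger distance $r$ of $f$ is at least $c_d\min\{r^2,R_n(f)\}/\log^2 n$. Hence our risk at $f$ is within a factor $C_d\log^4 n$ of the minimax risk over every such ball with $r^2\ge R_n(f)$.

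## 1 Introduction

Let $\mathcal F_d$ be the class of upper semicontinuous log-concave densities on $\mathbb R^d$, and let $X_1,\dots,X_n$ be independent observations from an unknown $f\in\mathcal F_d$. We use the loss $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2$. For $\mathcal G\subset\mathcal F_d$, write
$$\mathcal M_n(\mathcal G):=\inf_{\bar f_n}\sup_{g\in\mathcal G}\mathbb E_g\,h^2(\bar f_n,g),$$
where the infimum is over all estimators, possibly randomized. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$.

The worst case of this problem is understood up to a logarithm. Kim and Samworth (2016) and Kur et al. (2019) proved that
$$n^{-\min\{\frac45,\frac2{d+1}\}}\lesssim\mathcal M_n(\mathcal F_d)\lesssim n^{-\min\{\frac45,\frac2{d+1}\}}\log n.\tag{1}$$
The upper bound is attained by the log-concave MLE (Cule et al., 2010), which can be approximated in polynomial time (Axelrod et al., 2019).

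One hopes for much faster convergence when $f$ is simple. The standard test case is
$$f=\exp\Big(-\max_{j\le k}\ell_j\Big)\mathbf 1_{\mathcal P},\tag{2}$$
where the $\ell_j$ are affine and $\mathcal P$ is a polyhedron with $m$ facets. The following is known about the MLE at such densities.

- For $d=1$, its risk is $\lesssim k\log^{5/4}n/n$ (Kim et al., 2018).
- For $d=2$ and $d=3$, it is $\lesssim(k+m)\log^{9/2}n/n$ and $\lesssim k(k+m)\log^8n/n$, respectively (Feng et al., 2021).
- For $d\ge4$ and fixed $k$, its maximal risk over densities (2) that are bounded below on the cube is of order $n^{-4/d}$, up to logarithms (Kur and Guntuboyina, 2025).

So from dimension five on, the MLE misses the parametric rate by a power of $n$. Conjecture 2 of Kur and Guntuboyina (2025) states that some polynomial-time estimator has risk $C(k)\log^{\gamma_d}n/n$ on their class.[^1] Behind this conjecture is a broader question: can one efficient estimator be nearly as accurate as the local difficulty of the problem allows, at every log-concave density?

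[^1]: The conjecture is written for $d_X^2(\bar f,f)=n^{-1}\sum_i\log(\bar f/f)(X_i)$. This quantity dominates $h^2$ when $\bar f$ is the MLE, but it can be negative for other estimators. We therefore read the conjecture with the loss $h^2$.

**Our contributions:** We answer both questions positively, up to logarithmic factors.

Theorem 1 is an oracle inequality for an estimator computed in cubic time. At every density (2) it gives risk $\lesssim(k+m)\log^2n/n$. The estimator is not told $k$, $m$ or $\mathcal P$. The support may be unbounded, and the density need not be bounded below. Neither the exponent of the running time nor the power of the logarithm depends on $d$ or $k$.

Theorem 2 shows that the oracle quantity is also a local minimax lower bound at every log-concave density, up to a factor $\log^2n$. In particular, the same estimator attains the rate (1) up to logarithms.

**Organization of this paper:** §2 contains the results. §3 explains the method and its relation to earlier work, and §4 lists open problems. Theorems 1 and 2 are proved in §5 and §6. Appendix A states the standard facts we use, and Appendix B contains two remaining calculations.

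## 2 Main Results

An *exponential* is a function $q=e^{-\ell}$ on $\mathbb R^d$ with $\ell$ affine. Its *slope* is $\nabla\ell$.

Let $\mathcal A_k$ be the set of functions $g$ for which $\mathbb R^d$ can be partitioned into at most $k$ convex sets, on each of which $g$ is zero or agrees with an exponential. The cells may be arbitrary convex sets, and $g$ need not be continuous, log-concave or normalized. Define
$$\delta_k(f):=\inf_{g\in\mathcal A_k}\int(\sqrt f-\sqrt g)^2,\qquad R_n(f):=\inf_{k\ge1}\Big\{\delta_k(f)+\frac kn\Big\}.$$
These quantities are affine invariant, and $1/n\le R_n(f)\le2$.

The density (2) belongs to $\mathcal A_{k+m}$. To see this, partition $\mathcal P$ by the first index attaining the maximum, and its complement by the first violated facet inequality.

We count operations in the real-number model. Arithmetic, comparisons, $\exp$, $\log$, square roots and uniform random numbers have unit cost.

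**Theorem 1.** *Let $d\ge1$. There is a randomized algorithm that, given $n\ge2$ observations, performs $O_d(n^3)$ operations and returns finitely many exponentials whose minimum $F$ is integrable. The log-concave density $\tilde f_n=F/\int F$ satisfies, for every $f\in\mathcal F_d$,*
$$\mathbb E_f\,h^2(\tilde f_n,f)\lesssim\inf_{k\ge1}\Big\{\delta_k(f)+\frac{k\log^2n}{n}\Big\}\lesssim R_n(f)\log^2n.$$

The same bound holds for $F$ itself, so the normalizing constant need not be computed.

For the lower bound, let $\mathcal H(f,r):=\{g\in\mathcal F_d:h(f,g)\le r\}$.

**Theorem 2.** *For every $d\ge1$, $n\ge2$, $f\in\mathcal F_d$ and $r>0$,*
$$\mathcal M_n(\mathcal H(f,r))\gtrsim\frac{\min\{r^2,R_n(f)\}}{\log^2n}.$$

The estimators in Theorem 2 may depend on $f$ and $r$, and have unlimited computing time. If $r^2<R_n(f)$, none of them improves the trivial bound $r^2$, obtained by always reporting $f$, by more than a factor of order $\log^2n$. For all larger radii, $\tilde f_n$ competes with them.

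**Corollary 1.** *Let $n\ge2$, $f\in\mathcal F_d$ and $r^2\ge R_n(f)$. Then*
$$\mathbb E_fh^2(\tilde f_n,f)\lesssim\log^4n\cdot\mathcal M_n(\mathcal H(f,r)),\qquad \sup_{g\in\mathcal H(f,r)}\mathbb E_gh^2(\tilde f_n,g)\lesssim\log^4n\cdot\mathcal M_n(\mathcal H(f,4r)).$$
*In particular, the maximal risk of $\tilde f_n$ over $\mathcal F_d$ is $\lesssim\log^4n\cdot\mathcal M_n(\mathcal F_d)$.*

*Proof.* The first bound combines the two theorems. If $g\in\mathcal H(f,r)$, then $R_n(g)\le2R_n(f)+4r^2\le9r^2$ and $\mathcal H(g,3r)\subset\mathcal H(f,4r)$. The first bound at $g$ therefore gives the second. For the last claim, take $r=2$. $\square$

**Corollary 2.** *Let $n\ge2$ and $\mathcal L_k:=\mathcal F_d\cap\mathcal A_k$.*

*(i) For all $d,k\ge1$ and $f\in\mathcal L_k$, we have $\mathbb E_fh^2(\tilde f_n,f)\lesssim k\log^2n/n$.*

*(ii) For $d\ge2$ and $k\ge d+1$, we have $\mathcal M_n(\mathcal L_k)\gtrsim\min\{k/n,\,n^{-2/(d+1)}\}$.*

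Part (i) is immediate from Theorem 1 and proves the conjecture, with $C(k)$ linear in $k$ and $\gamma_d=2$. Part (ii) is proved in §B.2. Together with Corollary 1 and (1), it shows that for $d\ge2$ the estimator is minimax up to logarithms on all the classes $\mathcal L_k$, $k\ge d+1$, at once.

## 3 Discussion

**The method.** We start from a simple function $F_0\ge f$ and repeatedly replace the current function $F$ by $\min(F,q)$, where $q$ is an exponential. The data are used to find exponentials that nearly touch $f$ at a given point and satisfy
$$\int(\sqrt f-\sqrt q)_+^2\lesssim\frac{\log n}{n}.$$
The integrand here is itself log-concave. A constant fraction of its integral therefore lies in one parallelepiped, and it can be detected by counting observations.

Each accepted cut adds at most $O_d(\log n/n)$ to the error from going below $f$. We accept only cuts that remove a substantial part of $F$, which keeps their number small.

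The bounds of Feng et al. (2021) and Kur and Guntuboyina (2025) pass through triangulations. Our argument treats each convex cell as a whole, and this gives the linear dependence on $k$. For example, the product of two $k$-gons in $\mathbb R^4$ has $k^2$ vertices, so its triangulations have at least $k^2/5$ simplices. It has only $2k$ facets, and Theorem 1 gives risk $\lesssim k\log^2n/n$ at its uniform density.

The oracle inequality also covers smooth densities. For the standard Gaussian, partition $[-\log n,\log n]^d$ into cubes of side about $s\le1$, linearize $\log f$ on each, and use zero outside. This gives $\delta_k\lesssim s^4+1/n$ with $k\lesssim(\log n/s)^d$. The risk is thus $\lesssim n^{-4/(d+4)}\log^4n$ at every nondegenerate Gaussian.

**Earlier work.** The closest algorithmic result is due to Kur and Putterman (2022), for convex regression with a known design density bounded above and below. Their estimator runs in time $n^{O(d)}$ and is minimax up to logarithms. They also note a rate $C(\mathcal P,k)/n$, up to logarithms, at max-affine functions. They impose constraints on simplices spanned by the data. Local constraints of this kind also appear in shape-restricted confidence bands (Dümbgen, 2003).

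Adaptive estimators without polynomial-time guarantees were studied by Brunel (2016) for polytopal supports, and by Baraud and Birgé (2016) for univariate shape constraints. Fast univariate algorithms are given by Acharya et al. (2017) in total variation, and by Compton and Li (2026) in Hellinger distance. Benchmarks attached to each individual convex function or planar convex set were developed by Cai and Low (2015) and Cai et al. (2018).

Several of our ingredients are classical:

- Envelopes built from tangents appear in Kelley (1960) and Gilks and Wild (1992).
- Greedy selection of facets appears in Mitchell and Suri (1995).
- Decreasing acceptance thresholds appear in Badanidiyuru and Vondrák (2014), and our $1/t$ recursion is of the type in Jones (1992).
- Our core boxes play the role of Macbeath regions in cap coverings (Bárány and Larman, 1988).
- Successive localization from noisy measurements is used in bandit convex optimization (Agarwal et al., 2013).

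The new steps are the cutting lemma (Lemma 3), the search that tests only $O_d(\log n)$ parallelepipeds (Lemma 4), and the construction of a hard testing problem from a near-optimal polyhedral approximation (§6).

## 4 Future Work and Open Problems

We do not know the correct logarithmic factors. For $d=1$, the bound of Kim et al. (2018) at densities (2) has a smaller power of $\log n$ than ours.

Our constants grow very quickly with $d$, and we make no claim about practical performance or bit complexity. We also assume that $f$ is log-concave, so a version for misspecified models remains open.

Finally, for $d\ge4$ a polytope with $k$ vertices can have far more than $k$ facets. Theorem 1 does not directly give the rate $k/n$ at its uniform density. It would be interesting to obtain that rate in comparable time.

## 5 Proof of Theorem 1

**Notations:** The constants $c,C>0$ depend only on $d$ and may change between occurrences. We write $\mathbb B(x,r)$ for a closed Euclidean ball and $\mathbb B_r=\mathbb B(0,r)$. For nonnegative functions, set
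$$H(F,G):=\|\sqrt F-\sqrt G\|_2,\qquad\Delta(F,G):=\int(\sqrt F-\sqrt G)_+^2.$$
Then $H^2(F,G)=\Delta(F,G)+\Delta(G,F)$ and $\Delta(F,G)\le\int(F-G)_+$. Also, $\sqrt\Delta$ satisfies the triangle inequality. If $f$ is a density, then
$$H\big(F/\textstyle\int F,\ f\big)\le2H(F,f).\tag{3}$$

Under an affine change of coordinates, we multiply all such functions by the Jacobian. This preserves integrals, $H$, $\Delta$ and the class of exponentials.

Let $w$ be log-concave with $0<M=\int w<\infty$. *Standard coordinates of $w$* are affine coordinates in which $w/M$ has mean zero and identity covariance. By Fact 1 of Appendix A, there is $r_0=r_0(d)>0$ such that, in these coordinates,
$$w\ge cM\ \text{ on }\mathbb B_{2r_0},\qquad w(x)\le CMe^{-c|x|}\ \text{ on }\mathbb R^d.\tag{4}$$

We assume $n\ge C$. For smaller $n$, any fixed output satisfies the theorem.

### 5.1 Step I: Reducing to nearly isotropic densities

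The algorithm first changes coordinates so that the sample mean is zero and the sample covariance is the identity. Call a density *nearly isotropic* if its mean has norm at most one and its covariance has eigenvalues in $[1/2,2]$.

Let $P$ and $P_n$ be the true and empirical measures. Let $\mathcal E$ be the event that $f$ is nearly isotropic in the new coordinates and that
$$\big|\sqrt{P_n(S)}-\sqrt{P(S)}\big|\le\sqrt\varepsilon\quad\text{for all parallelepipeds }S,\qquad\varepsilon:=\frac{C\log n}{n}.\tag{5}$$
By (4), fourth moments in standard coordinates are bounded. Chebyshev's inequality for the sample moments and Fact 2 give $\Pr(\mathcal E^c)\le C/n$. Since (5) is affine invariant, no sample splitting is needed.

**From now until the end of §5.5, we fix a sample in $\mathcal E$.** By (4), for suitable constants,
$$f\le F_0:=Ce^{-c\|x\|_1}.\tag{6}$$
The function $F_0$ is a minimum of $2^d$ exponentials, and $m_0:=\int F_0\le C$. Sampling from $F_0/m_0$ takes $O_d(1)$ operations.

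The next lemma, proved in §B.1, lets us work with exponentials of bounded slope.

**Lemma 1.** *Let $f\in\mathcal F_d$ be nearly isotropic, let $L\ge C$, and put $f^{(L)}(x):=\sup_yf(y)e^{-L|x-y|}$. Then $f^{(L)}\ge f$, the function $\log f^{(L)}$ is concave and $L$-Lipschitz, and $\int f^{(L)}\le1+CL^{-1/2}$.*

In particular, for every $x$ there is an exponential $q\ge f^{(L)}$ with $q(x)=f^{(L)}(x)$ and slope of norm at most $L$.

### 5.2 Step II: The cutting lemma

**Lemma 2.** *Let $F$ be integrable and log-concave, let $q$ be an exponential or zero, and let $E$ be convex. Then $w=(\sqrt F-\sqrt q)_+^2\mathbf 1_E$ is log-concave. On $\{w>0\}$ we have $w=Fu^2$, where $u=1-\sqrt{q/F}$. If $\int w>0$, then in standard coordinates of $w$,*
$$u(y)\le3u(y')\quad\text{for all }y,y'\in\mathbb B_{r_0}.\tag{7}$$

*Proof.* The set $\{w>0\}=E\cap\{F>q\}$ is convex. On it, $\sqrt{q/F}$ is zero or the exponential of a convex function. Hence $u$ is positive and concave, and $Fu^2$ is log-concave.

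For (7), write $y'=\frac13y+\frac23y''$ with $y''=y'+(y'-y)/2\in\mathbb B_{2r_0}$. By (4), $u(y'')>0$, so concavity gives $u(y')\ge u(y)/3$. $\square$

We now show that if $F$ lies well above a function with few convex cells, then there are many points at which every tangent makes a large cut.

**Lemma 3.** *Let $F$ be integrable and log-concave, let $g\in\mathcal A_k$, let $f^+\ge0$ be integrable, and let $\lambda>0$. There is a measurable set $S$ with*
$$\int_SF\ge c\,\Delta(F,g)-C\big(\Delta(f^+,g)+k\lambda\big)$$
*and the following property: if $x\in S$ and $q$ is any exponential with $q(x)\le f^+(x)$, then $\Delta(F,q)\ge\lambda$.*

*Proof.* For a cell $E$ of $g$, put
$$w=(\sqrt F-\sqrt g)_+^2\mathbf 1_E,\qquad M=\int w,\qquad\delta_E=\int_E(\sqrt{f^+}-\sqrt g)_+^2.$$
Suppose that $M\ge C'(\delta_E+\lambda)$, with $C'$ large. We construct $S_E\subset E$ that has the required property and satisfies $\int_{S_E}F\ge cM$. The lemma follows by taking the union, because the remaining cells contribute at most $C'(\Delta(f^+,g)+k\lambda)$ to $\Delta(F,g)$.

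Work in standard coordinates of $w$, and let $\tau=u(0)\in(0,1]$. By (4) and (7),
$$w\asymp M,\qquad\tau/3\le u\le3\tau,\qquad F\asymp M/\tau^2\qquad\text{on }\mathbb B_{r_0}.\tag{8}$$
Define
$$S_E:=\big\{x\in\mathbb B_{r_0/2}:\sqrt{f^+(x)}\le\sqrt{g(x)}+\tfrac12\sqrt{w(x)}\big\}.$$
By Markov's inequality, $\mathrm{Vol}(\mathbb B_{r_0/2}\setminus S_E)\le C\delta_E/M$. For large $C'$ we get $\mathrm{Vol}(S_E)\ge c$, and hence $\int_{S_E}F\ge\int_{S_E}w\ge cM$.

Next, there is an affine function $a$ with $|\frac12\log F-a|\le C\tau$ on $\mathbb B_{r_0}$. There are two cases.

- If $\tau\le1/6$, then $u\le1/2$ on this ball, so $g$ is an exponential on $E$. Take $a=\frac12\log g$. Then $\frac12\log F-a=-\log(1-u)\in[0,6\tau]$.
- If $\tau>1/6$, take $a=\frac12\log M$ and use (8).

Since $\frac12\log F-a$ is concave, it is $C\tau$-Lipschitz on $\mathbb B_{3r_0/4}$.

Now let $x\in S_E$ and $q(x)\le f^+(x)$, and put $\psi=\frac12\log(F/q)$. The definition of $S_E$ gives $\sqrt{q(x)}\le\sqrt{F(x)}(1-u(x)/2)$, so $\psi(x)\ge\tau/6$. The function $\psi$ differs from $\frac12\log F-a$ by an affine function. Therefore
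$$\tfrac12\big(\psi(x+v)+\psi(x-v)\big)\ge\psi(x)-C\tau|v|\ge\tau/12\qquad\text{for }|v|\le c.$$
So $\psi\ge\tau/12$ on at least half of $\mathbb B(x,c)\subset\mathbb B_{r_0}$. On that set, (8) gives $(\sqrt F-\sqrt q)_+^2=F(1-e^{-\psi})^2\ge cM$. Thus $\Delta(F,q)\ge cM\ge\lambda$ when $C'$ is large. $\square$

### 5.3 Step III: Finding a supporting exponential with a given slope

**Lemma 4.** *There is a deterministic procedure that, for any $p\in\mathbb R^d$, uses $O_d(n\log n)$ operations and, on $\mathcal E$, returns an exponential $q$ of slope $p$ and a point $z$ such that*
$$\Delta(f,q)\le\varepsilon_1:=C\varepsilon,\qquad q(z)\le f(z),\qquad|z|\le n^C.$$

*Proof.* Let $Q$ be the measure with density $e^{-p\cdot x}$. For $\theta\ge0$, put
$$w_\theta=\big(\sqrt f-\theta e^{-p\cdot x/2}\big)_+^2,\qquad m(\theta)=\int w_\theta.$$
The function $m$ is continuous and nonincreasing, with $m(0)=1$ and $m(\infty)=0$. We will increase $\theta$ in stages and follow the location and shape of $w_\theta$.

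*Boxes and scores.* A *box* is an invertible affine map $B$, which we also identify with the set $B([-1,1]^d)$. Its *center* is $B(0)$. Its *corners* are the images of the $2^d$ closed unit cubes into which the coordinate hyperplanes divide $[-1,1]^d$. Define
$$\rho_\lambda(B):=\min_{S\text{ a corner of }B}\frac{\sqrt{P_n(S)}-\sqrt\lambda}{\sqrt{Q(S)}}.$$
Since $Q(S)$ factors into elementary one-dimensional integrals, a score costs $O_d(n)$ operations.

We use two notions relative to a log-concave function $w$. Both refer to standard coordinates of $w$.

- $B$ is *$D$-close to $w$* if $B(x)=Ax+b$ with $\|A\|,\|A^{-1}\|,|b|\le D$.
- $B$ is a *core box of $w$* if $B\subset\mathbb B_{r_0}$ and $\mathrm{Vol}(B)\ge(r_0/(2\sqrt d))^d$.

We need five observations.

**(a)** *If $\lambda\ge4\varepsilon$ and $\rho_\lambda(B)\ge\theta>0$, then $\int_Sw_\theta\ge\lambda/4$ for every corner $S$ of $B$.*

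Indeed, Minkowski's inequality and (5) give
$$\Big(\int_Sw_\theta\Big)^{1/2}\ge\sqrt{P(S)}-\theta\sqrt{Q(S)}\ge\sqrt\lambda-\sqrt\varepsilon.$$

**(b)** *There is $K=K(d)\ge1$ such that, if $\lambda\ge\varepsilon$ and $m(\theta)\ge K\lambda$, then every core box $B$ of $w_\theta$ has $\rho_\lambda(B)\ge\theta$.*

Write $w_\theta=fu^2$ as in Lemma 2, and let $u_0=\inf_Bu$. On a corner $S$ we have $\theta e^{-p\cdot x/2}\le(1-u_0)\sqrt f$, and $u\le3u_0$ by (7). Using (4),
$$\sqrt{P(S)}-\theta\sqrt{Q(S)}\ge u_0\sqrt{P(S)}\ge\tfrac13\Big(\int_Sw_\theta\Big)^{1/2}\ge c\sqrt{m(\theta)}\ge2\sqrt\lambda$$
for large $K$. Now apply (5).

**(c)** *There is $D=D(d)$ such that, if $\int_Bw\ge(16K^2)^{-1}\int w$ and $B$ has volume at most that of some core box of $w$, then $B$ is $D$-close to $w$.*

Work in standard coordinates. By (4), the one-dimensional marginals of $w/\int w$ are bounded by $C$. So $B$ has width at least $c$ in every direction, which bounds $\|A^{-1}\|$. The volume bound then bounds $\|A\|$. By the tail bound in (4), $B$ meets $\mathbb B_C$, which bounds $|b|$.

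We enlarge $D$ so that the identity box is $D$-close to every nearly isotropic density.

**(d)** *There is $D'=D'(d)$ such that, if $m(\theta)$ and $m(\theta')$ are positive and within a factor $8K$ of each other, then every box that is $D$-close to $w_\theta$ is $D'$-close to $w_{\theta'}$.*

One of the two functions dominates the other. In standard coordinates of the larger one, the normalization of the smaller one is at most $Ce^{-c|x|}$. Its mean and covariance are therefore bounded. Its one-dimensional marginals are bounded too, so its variance in every direction is at least $c$. Thus the affine map between the two coordinate systems, and its inverse, have bounded coefficients.

**(e)** *There is a finite set $\mathcal N$ of invertible affine maps, depending only on $d$, such that whenever $B$ is $D'$-close to $w$, some $B\circ U$ with $U\in\mathcal N$ is a core box of $w$.*

In standard coordinates, the $D'$-close boxes form a compact set. For each such $B$, choose $U$ with $B\circ U(x)=r_0x/(2\sqrt d)$. This box satisfies both conditions on a core box strictly, so the same $U$ works in a neighborhood of $B$. Take a finite subcover.

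*The procedure.* Put $\lambda_i=2^{-i}/(4K^2)$, and let $I$ be the last index with $\lambda_I\ge4\varepsilon$. Then $1\le I\le C\log n$. Start with $\theta_0=0$ and the identity box $B_0$. For $i=1,\dots,I$:

1. Form the candidates $B_{i-1}\circ U$, $U\in\mathcal N$.
2. Let $\theta_i$ be the largest value of $\rho_{4K\lambda_i}$ among the candidates.
3. Among the candidates with $\rho_{\lambda_i}\ge\theta_i$, let $B_i$ be one of smallest volume.

The maximizer in step 2 qualifies in step 3, so $B_i$ exists. Return $q(x)=\theta_I^2e^{-p\cdot x}$ and the center $z$ of $B_I$. If some $\theta_i\le0$ with $i\ge1$, the entire algorithm stops and outputs $F_0$. The argument below shows that this does not happen on $\mathcal E$.

*The invariant.* We prove by induction that
$$K\lambda_i\le m(\theta_i)\le2^{-i}\quad\text{and}\quad B_i\text{ is }D\text{-close to }w_{\theta_i}.\tag{9}$$
This holds for $i=0$, since $w_0=f$. Assume it for $i-1$. By (d) and (e), the candidates include a core box of $w_\theta$ for every $\theta$ with $K\lambda_i\le m(\theta)\le2^{-i}$.

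Choose $\theta>0$ with $m(\theta)=2^{-i}=K\cdot4K\lambda_i$. By (b), $\theta_i\ge\theta$, and so $m(\theta_i)\le2^{-i}$. By (a), applied to the maximizer in step 2, $m(\theta_i)\ge K\lambda_i$.

Hence the candidates include a core box of $w_{\theta_i}$. By (b), it qualifies in step 3, so its volume is at least that of $B_i$. By (a),
$$\int_{B_i}w_{\theta_i}\ge\lambda_i/4\ge m(\theta_i)/(16K^2).$$
Now (c) completes the induction.

*Conclusion.* By (9), $\Delta(f,q)=m(\theta_I)\le4K^2\lambda_I\le32K^2\varepsilon$. By (a), the convex set $\{f>q\}$ meets every corner of $B_I$. The convex hull of one point from each closed orthant contains the origin, so $z\in\{f>q\}$. Finally, $B_I$ is a composition of $I$ maps from the fixed finite set $\mathcal N$, so $|z|\le C^I\le n^{C'}$. $\square$

### 5.4 Step IV: Finding a tangent exponential at a given point

Define $f^+=e^{1/n}f^{(n^2)}$ on $\mathbb B_n$ and $f^+=F_0$ elsewhere. Then $f^+\ge f$, and Lemma 1 gives
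$$\Delta(f^+,f)\le\int(f^+-f)\le C/n.\tag{10}$$

**Lemma 5.** *There is a deterministic procedure that, for any $x\in\mathbb R^d$, uses $O_d(n\log^2n)$ operations and, on $\mathcal E$, returns an exponential $q$ with $q(x)\le f^+(x)$ and $\Delta(f,q)\le\varepsilon_1$.*

*Proof.* If $|x|>n$, return a piece of $F_0$ that attains the minimum at $x$.

Otherwise, run the ellipsoid method (Fact 3) in the space of slopes, starting from $\mathbb B_{2n^2}$. At the current center $p$, apply Lemma 4 to obtain $e^{-\ell_p}$ and $z_p$. Stop if $z_p=x$. If not, retain the half-space
$$\{p':(p'-p)\cdot(x-z_p)\ge0\}.$$
After at most $C\log n$ queries, return the exponential found that is smallest at $x$.

By Lemma 1, there is an exponential $e^{-\ell_*}\ge f$ that equals $f^{(n^2)}$ at $x$ and has slope $p_*\in\mathbb B_{n^2}$. It suffices to show that some query satisfies $\ell_p(x)\ge\ell_*(x)-1/n$.

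Suppose that none does. Since $e^{-\ell_p(z_p)}\le f(z_p)\le e^{-\ell_*(z_p)}$, every query satisfies
$$(p_*-p)\cdot(x-z_p)=(\ell_*-\ell_p)(x)-(\ell_*-\ell_p)(z_p)>1/n.$$
So the method does not stop early. As $|x-z_p|\le n+n^C$, every retained half-space contains a fixed ball $\mathbb B(p_*,n^{-C'})$. Hence every ellipsoid contains this ball. The volumes start at $O_d(n^{2d})$ and decrease geometrically, so this is impossible after a sufficiently large multiple of $\log n$ queries. $\square$

### 5.5 Step V: The estimator and its risk

Let $A=A(d)$ be a constant chosen below, and put
$$T=\lfloor A/(16\varepsilon_1)\rfloor\asymp n/\log n,\qquad\kappa_t=A/t.$$
For $t\le T$ we have $\kappa_t\ge16\varepsilon_1\ge\log n/n$. Starting from $F_0$, do the following for $t=1,\dots,T$.

1. Draw $\xi_t$ from $F_0/m_0$. Let $q_t$ be the output of Lemma 5 at $\xi_t$.
2. Estimate $G_t:=\Delta(F_{t-1},q_t)$ by averaging $m_0(\sqrt{F_{t-1}}-\sqrt{q_t})_+^2/F_0$ over $\lceil Cn\rceil$ fresh draws from $F_0/m_0$.
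3. If the estimate is at least $2\kappa_t$, *accept* $q_t$ and set $F_t=\min(F_{t-1},q_t)$. Otherwise set $F_t=F_{t-1}$.

The output is $F=F_T$, expressed in the original coordinates. One round costs $O_d(n\log^2n+nT)$ operations, so the total is $O_d(n^3)$.

The variables averaged in step 2 lie in $[0,m_0]$ and have mean $G_t$. By the multiplicative Chernoff bounds, conditionally on the past and on $\xi_t$,
$$\Pr(\text{reject})\le n^{-3}\ \text{ if }G_t\ge4\kappa_t,\qquad\Pr(\text{accept})\le n^{-3}\ \text{ if }G_t<\kappa_t.\tag{11}$$

Fix $k$ and an integrable $g\in\mathcal A_k$, and write $\delta=H^2(f,g)$. Expectations below are over the randomness of the algorithm.

**The error above $f$.** Let $\Phi_t=\Delta(F_t,f)$. This sequence is nonincreasing, and $\Phi_0\le m_0$. For $a,b,s\ge0$, checking the possible orderings gives
$$(a-s)_+^2-(a\wedge b-s)_+^2\ge(a-b\vee s)_+^2,\qquad(a-b)_+\le(a-b\vee s)_++(s-b)_+.$$
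Apply these with $a=\sqrt{F_{t-1}}$, $b=\sqrt{q_t}$ and $s=\sqrt f$. If $q_t$ is accepted and $G_t\ge\kappa_t$, we obtain
$$\Phi_{t-1}-\Phi_t\ge\big(\sqrt{G_t}-\sqrt{\varepsilon_1}\big)^2\ge\kappa_t/2.\tag{12}$$

The triangle inequality and (10) give $\Delta(F_{t-1},g)\ge\Phi_{t-1}/2-\delta$ and $\Delta(f^+,g)\le2\delta+C/n$. Apply Lemma 3 to $F_{t-1}$ with $\lambda=4\kappa_t$. The density of $\xi_t$ is at least $F_{t-1}/m_0$, and $q_t(\xi_t)\le f^+(\xi_t)$. Therefore
$$\Pr(G_t\ge4\kappa_t\mid\text{past})\ge c\,\Phi_{t-1}-C(\delta+k\kappa_t).$$
Combining this with (11) and (12) yields
$$\mathbb E\Phi_t\le(1-c_*\kappa_t)\,\mathbb E\Phi_{t-1}+C_*\kappa_t(\delta+k\kappa_t),$$
where $c_*$ and $C_*$ do not depend on $A$. Choose $A=2/c_*$. Then
$$\mathbb E\Phi_t\le\Big(1-\frac2t\Big)\mathbb E\Phi_{t-1}+\frac Ct\Big(\delta+\frac kt\Big).$$
For $t\ge2$ we have $(1-\frac2t)(\delta+\frac k{t-1})\le(1-\frac1t)(\delta+\frac kt)$. Starting from $\Phi_1\le m_0$, induction gives
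$$\mathbb E\Phi_t\lesssim\delta+k/t,\qquad1\le t\le T.\tag{13}$$

**The error below $f$.** Let $N$ be the number of accepted cuts. By (12) and summation by parts, the number of accepted cuts with $G_t\ge\kappa_t$ is at most
$$\frac2A\sum_{t=1}^Tt\,(\Phi_{t-1}-\Phi_t)\le\frac2A\sum_{t=0}^{T-1}\Phi_t.$$
By (11), the expected number of other accepted cuts is at most $Tn^{-3}$. Hence (13) gives
$$\mathbb EN\lesssim\delta T+k\log n.$$
Since $F_0\ge f$,
$$\Delta(f,F_T)\le\sum_{t\text{ accepted}}\Delta(f,q_t)\le N\varepsilon_1.$$

**Conclusion.** For every sample in $\mathcal E$,
$$\mathbb EH^2(F_T,f)\le\mathbb E\Phi_T+\varepsilon_1\mathbb EN\lesssim\delta+\frac{k\log^2n}n.$$
Outside $\mathcal E$ we still have $F\le F_0$, so $H^2(F,f)\le m_0+1$. This event contributes at most $C/n$ to the risk. Taking the infimum over $g$ and $k$ and applying (3) proves Theorem 1. $\square$

## 6 Proof of Theorem 2

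We approximate $f$ from above by a minimum of exponentials, with a penalty for each piece. In a near-optimal approximation, deleting any piece has a noticeable effect. Raising the pieces separately then produces a hypercube of alternatives, to which we apply Assouad's method.

### 6.1 Step I: From significant pieces to a lower bound

Let $g=\min_{j\in J}q_j$ be integrable, where the $q_j$ are finitely many distinct exponentials. Put
$$g_{-j}=\min_{i\ne j}q_i,\qquad E_j=\{q_j<g_{-j}\},\qquad\Gamma_j=H^2(g_{-j},g)\in[0,\infty].$$
The cells $E_j$ are disjoint and convex, and they cover $\mathbb R^d$ up to a null set. The functions $g_{-j}$ and $g$ agree outside $E_j$. We call $\Gamma_j$ the *significance* of the piece $q_j$.

**Lemma 6.** *There are absolute constants $a_0,A_0>0$ with the following property. Suppose that $g$ is a density, and that $N\ge A_0$ of its pieces have $\Gamma_j\ge A_0\eta$, where $0<\eta\le1/(8n)$ and $N\eta\le1/2$. Then there is a family $\mathcal G$ of densities, each a minimum of $|J|$ exponentials, such that*
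$$\sup_{g'\in\mathcal G}H^2(g',g)\le8N\eta,\qquad\mathcal M_n(\mathcal G)\ge a_0N\eta.$$

*Proof.* All constants in this proof are absolute.

*Raising one piece.* Fix one of the $N$ pieces. Let $\mu_j=\int_{E_j}g>0$, and let $b_j=\log(g_{-j}/q_j)$, which is concave. By Fact 4,
$$\pi_j(t):=\mu_j^{-1}e^t\int_{\{b_j>t\}}q_j,\qquad t\ge0,$$
is log-concave, and $\pi_j(0)=1$. Replacing $q_j$ by $e^sq_j$ moves $g$ by the squared distance
$$\Gamma_j(s):=\int_{E_j}g\,\big(e^{(b_j\wedge s)/2}-1\big)^2=\mu_j\int_0^s(1-e^{-t/2})\,\pi_j(t)\,dt.$$
Note that $\Gamma_j(\infty)=\Gamma_j$. Define $s_j>0$ by $\mu_j\min(s_j,s_j^2)=\eta$. We claim that
$$\Gamma_j(s_j)\ge c_1\eta.\tag{14}$$

If $\pi_j(s_j)\ge1/2$, then $\pi_j\ge1/2$ on $[0,s_j]$, and (14) follows by integration. Otherwise, log-concavity gives $\pi_j(t)\le2^{-t/s_j}$ for $t\ge s_j$. Then
$$\Gamma_j-\Gamma_j(s_j)\le\mu_j\int_{s_j}^\infty\min(1,t)\,2^{-t/s_j}\,dt\le C\eta,$$
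and (14) follows when $A_0$ is large.

*Raising many pieces.* Discard the at most $128/c_1$ pieces with $\mu_j>c_1/128$. Split the rest according to whether $s_j\le1$ or $s_j>1$, and let $I$ be the larger group. For large $A_0$, we have $N/4\le|I|\le N$.

For $\sigma\in\{0,1\}^I$, let $g_\sigma$ be obtained from $g$ by replacing $q_j$ with $e^{s_j\sigma_j}q_j$ for each $j\in I$. Then $g\le g_\sigma\le g_{\mathbf 1}$. We claim that
$$H^2(g_{\mathbf 1},g)\le2|I|\eta.\tag{15}$$

We have $g_{\mathbf 1}\le e^{s_j}g$ on $E_j$ for $j\in I$, and $g_{\mathbf 1}=g$ on the other cells. If $s_j\le1$ on $I$, this gives $H^2(g_{\mathbf 1},g)\le\sum_{j\in I}\mu_js_j^2=|I|\eta$.

If $s_j>1$ on $I$, let $Z(t)$ be the integral of the function obtained by using the factors $e^{ts_j}$, $j\in I$. By Fact 4, $Z$ is log-concave. Also $Z(0)=1$, and $Z(t)\le1+\sum_{j\in I}\mu_j(e^{ts_j}-1)$ for $t\ge0$. Hence
$$\log Z(1)\le\lim_{t\downarrow0}\frac{\log Z(t)}t\le\sum_{j\in I}\mu_js_j=|I|\eta\le\tfrac12.$$
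So $H^2(g_{\mathbf 1},g)\le Z(1)-1\le2|I|\eta$, which proves (15).

By (15), $Z_\sigma:=\int g_\sigma$ lies in $[1,4]$. Let $\mathcal G$ consist of the densities $\bar g_\sigma=g_\sigma/Z_\sigma$. The first assertion of the lemma follows from (3).

*Testing along edges.* An edge of the cube is a pair $(\sigma,\sigma^j)$, where $\sigma_j=0$ and $\sigma^j$ is obtained by setting this coordinate to one. The functions $g_\sigma$ and $g_{\sigma^j}$ differ only where $q_j$ is the unique minimizing piece of $g_\sigma$. For fixed $\sigma$, these sets are disjoint as $j$ varies. Thus
$$\sum_{j:\sigma_j=0}H^2(g_{\sigma^j},g_\sigma)\le H^2(g_{\mathbf 1},g)\le2|I|\eta.$$
Summing over $\sigma$ shows that at least half of the $|I|2^{|I|-1}$ edges satisfy $H^2(g_{\sigma^j},g_\sigma)\le8\eta$.

Consider such an edge. Projection onto the unit ball of $L^2$ is a contraction, so
$$h^2(\bar g_{\sigma^j},\bar g_\sigma)\le4\eta\le1/(2n).$$
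On $E_j$ we have $g_\sigma=g$ and $g_{\sigma^j}\ge ge^{b_j\wedge s_j}$. Also $0\le Z_\sigma^{-1/2}-Z_{\sigma^j}^{-1/2}\le\sqrt{8\eta}$. By (14) and $\mu_j\le c_1/128$,
$$\big\|\sqrt{\bar g_{\sigma^j}}-\sqrt{\bar g_\sigma}\big\|_{L^2(E_j)}\ge\tfrac12\sqrt{\Gamma_j(s_j)}-\sqrt{8\eta\mu_j}\ge\tfrac14\sqrt{c_1\eta}.$$
By Fact 5, for any estimator $\bar f$, the two expected losses on $E_j$ at the ends of this edge sum to at least $c\eta$. The cells are disjoint, so
$$\max_\sigma\mathbb E_\sigma H^2(\bar f,\bar g_\sigma)\ge2^{-|I|}\sum_\sigma\sum_{j\in I}\mathbb E_\sigma\big\|\sqrt{\bar f}-\sqrt{\bar g_\sigma}\big\|_{L^2(E_j)}^2\ge c|I|\eta.\qquad\square$$

### 6.2 Step II: An approximation with many significant pieces

By affine invariance, assume that $f$ has mean zero and identity covariance. By continuity, some translate of $f$ is at squared Hellinger distance exactly $\min\{r^2,1/(2n)\}$ from $f$. Fact 5 gives
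$$\mathcal M_n(\mathcal H(f,r))\gtrsim\min\{r^2,1/n\}.\tag{16}$$

Put $v=c_2\min\{r^2,R_n(f)\}$, where $c_2\le1/4$ is a small absolute constant. Let $C_2=C_2(d)$ be large. If $v\le C_2\log^2n/n$, the theorem follows from (16). We therefore assume that
$$v>C_2\log^2n/n.\tag{17}$$
Since $v\le1/2$, this also forces $n$ to be large.

For a finite nonempty set $J$ of exponentials that dominate $f$, write $g_J$ for their minimum and $\Phi(J)=H^2(g_J,f)$. Define
$$V(\lambda):=\inf_J\{\Phi(J)+\lambda|J|\},\qquad\lambda>0.$$
This function is concave and nondecreasing, and $V(\lambda)\ge\lambda$. Since $g_J\in\mathcal A_{|J|}$, we have $V(1/n)\ge R_n(f)$.

We also need the crude bound
$$V(s^{4d+1})\le Cs\qquad\text{for }0<s\le c.\tag{18}$$
To prove it, let $L=s^{-2}$. Let $J$ consist of the $2^d$ pieces of $F_0$ in (6), together with the exponentials tangent to $f^{(L)}$ at the points of a minimal $s^3$-net of $\mathbb B_{1/s}$. Then $|J|\le Cs^{-4d}$. By Lemma 1, $g_J\le e^{2s}f^{(L)}$ on $\mathbb B_{1/s}$, while $g_J\le F_0$ everywhere. Hence $\Phi(J)\le\int(g_J-f)\le Cs$, which gives (18).

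So $V$ is continuous with $V(0+)=0$, and there is $\lambda_*\le1/n$ with $V(\lambda_*)=v$. By (17) and (18), $V(n^{-(4d+1)})\le v/2$. Telescoping along the points $2^{-i}\lambda_*$, we find $\lambda\le\lambda_*/2$ such that
$$V(2\lambda)-V(\lambda)\ge cv/\log n.$$

Choose $J$ with $\Phi(J)+\lambda|J|\le V(\lambda)+\lambda/2$. Using $J$ as a competitor at $2\lambda$ gives $V(2\lambda)\le V(\lambda)+2\lambda|J|$. Therefore
$$\Phi(J)+\lambda|J|\le2v,\qquad\lambda|J|\ge cv/\log n.\tag{19}$$
By (17) and $\lambda\le1/n$, we have $|J|\ge cC_2\log n$. For large $C_2$, this is at least $\max\{2,2A_0\}$.

Let $E_j$ and $\Gamma_j$ be the cells and significances of $g_J$, and let $\Phi_j=\int_{E_j}(\sqrt{g_J}-\sqrt f)^2$. Near-optimality of $J$ and the triangle inequality in $L^2(E_j)$ give
$$\lambda/2\le\Phi(J\setminus\{j\})-\Phi(J)\le\Gamma_j+2\sqrt{\Gamma_j\Phi_j}$$
whenever $\Gamma_j$ is finite.

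At least half of the pieces have $\Phi_j\le4v/|J|$. For each of them, either $\Gamma_j\ge\lambda/4$ or $\Gamma_j\Phi_j\ge\lambda^2/64$. Since $\lambda|J|\le2v$, in both cases
$$\Gamma_j\ge\frac{\lambda^2|J|}{256\,v}.\tag{20}$$

### 6.3 Step III: Concluding the theorem

By (19), $\int g_J\in[1,4]$. Let $g=g_J/\int g_J$. Then $H^2(g,f)\le8v$ by (3), and the normalization divides each significance by at most four.

Apply Lemma 6 with
$$N=\lceil|J|/2\rceil,\qquad\eta=c_3\lambda^2|J|/v,$$
where $c_3$ is a small absolute constant. Its hypotheses hold by (20), because $\eta\le2c_3\lambda\le1/(8n)$ and $N\eta\le4c_3v\le v\le1/2$.

Every $g'$ in the resulting family satisfies $H(g',f)\le2\sqrt{8v}$. The family thus lies in $\mathcal H(f,r)$ when $c_2\le1/16$. By (19),
$$\mathcal M_n(\mathcal H(f,r))\ge a_0N\eta\gtrsim\frac{(\lambda|J|)^2}v\gtrsim\frac v{\log^2n}.$$
This proves Theorem 2. $\square$

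## A Preliminaries

**Fact 1** (Lovász and Vempala, 2007, Thm. 5.14; Kim and Samworth, 2016). There are $r_0,c,C>0$, depending only on $d$, such that every log-concave density $f$ with mean zero and identity covariance satisfies $f\ge c$ on $\mathbb B_{2r_0}$ and $f(x)\le Ce^{-c|x|}$ on $\mathbb R^d$.

**Fact 2** (relative Vapnik–Chervonenkis inequalities; Boucheron et al., 2005, Thm. 5.1). For a class of sets with shatter function $\mathbb S$, with probability at least $1-2\alpha$, every set $S$ in the class satisfies
$$|P_n(S)-P(S)|\le2\sqrt{\max\{P_n(S),P(S)\}\cdot\frac{\log\mathbb S(2n)+\log(4/\alpha)}n}.$$
A parallelepiped is an intersection of $2d$ half-spaces, so for this class $\log\mathbb S(2n)\lesssim\log n$. Taking $\alpha=1/n$ and dividing by $\sqrt{P_n(S)}+\sqrt{P(S)}$ gives (5).

**Fact 3** (ellipsoid step; Grötschel et al., 1988, Ch. 3). Given an ellipsoid in $\mathbb R^d$ and a half-space whose boundary passes through its center, one can compute in $O_d(1)$ operations an ellipsoid containing their intersection. Its volume is at most $e^{-1/(2d+2)}$ times the original volume. For $d=1$, this is bisection.

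**Fact 4** (Prékopa, 1973). If $W(x,t)$ is jointly log-concave, then $t\mapsto\int W(x,t)\,dx$ is log-concave.

**Fact 5** (Le Cam's two-point bound; see Tsybakov, 2009, §2.4). Let $g_0,g_1$ be densities with $h^2(g_0,g_1)\le1/(2n)$. For every estimator $\bar f$ based on $n$ observations and every measurable set $E$,
$$\sum_{i=0}^1\mathbb E_{g_i}\big\|\sqrt{\bar f}-\sqrt{g_i}\big\|_{L^2(E)}^2\ge\tfrac1{16}\big\|\sqrt{g_0}-\sqrt{g_1}\big\|_{L^2(E)}^2.$$
Indeed, $\int\min(g_0^{\otimes n},g_1^{\otimes n})\ge\frac12(1-h^2)^{2n}\ge\frac18$, and the two losses always sum to at least half of the squared distance on the right.

## B Missing Parts

### B.1 Proof of Lemma 1

The function $-\log f^{(L)}$ is the infimal convolution of $-\log f$, which is convex and bounded below, with $L|\cdot|$. It is therefore finite, convex, $L$-Lipschitz and at most $-\log f$.

For the integral, translate so that $f$ has mean zero. By Fact 1, $f\ge c$ on $\mathbb B_c$ and $f(y)\le Ce^{-c|y|}$. Let $s=L^{-1/2}\le1/2$.

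If $|x-y|\le cs$, then $(1-s)x=(1-s)y+sv$ with $v=(1-s)(x-y)/s\in\mathbb B_c$. Log-concavity gives
$$f((1-s)x)\ge f(y)^{1-s}c^s\ge f(y)(c/C)^s.$$

If $|x-y|>cs$ and $L\ge2c$, then
$$f(y)e^{-L|x-y|}\le Ce^{-c|x|}e^{-(L-c)|x-y|}\le Ce^{-c|x|}e^{-c\sqrt L/2}.$$

Taking the supremum over $y$ and integrating over $x$,
$$\int f^{(L)}\le(C/c)^s(1-s)^{-d}+C'e^{-c\sqrt L/2}\le1+C''s.\qquad\square$$

### B.2 Proof of Corollary 2(ii)

For $k\ge d+1$, the class $\mathcal L_k$ is nonempty, since it contains a normalized integrable minimum of $d+1$ exponentials. It is also invariant under translations. The argument for (16) gives $\mathcal M_n(\mathcal L_k)\gtrsim1/n$. We may therefore assume that $k$ and $n$ exceed a large constant.

Let $W$ be a maximal $\rho$-separated subset of the unit sphere, so that $N:=|W|\asymp\rho^{-(d-1)}$. Choose $\rho\le1/2$ such that
$$A_0\le N\le k-1,\qquad N\asymp\min\{k,\,n^{(d-1)/(d+1)}\}.$$
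Then $\rho^{d+1}\gtrsim1/n$. Consider
$$g_L(x)=\min\Big\{1,\ \min_{v\in W}e^{-L(v\cdot x-1)}\Big\}.$$
By maximality of $W$, we have $\max_{v\in W}v\cdot x\ge|x|/2$. Also $g_L=1$ on $\mathbb B_1$. Hence $\int g_L\asymp1$ for $L\ge1$.

Fix $v\in W$, and let $x=(1+t)v+y$ with $y\perp v$, $|y|\le\rho/8$ and $\rho^2/16\le t\le\rho^2/8$. For any other $v'\in W$, put $a=|v-v'|\ge\rho$. Then
$$v'\cdot x\le1+t-a^2/2+a|y|\le1.$$
So deleting the piece indexed by $v$ raises $g_L$ from $e^{-Lt}$ to $1$ on a cylinder of volume $\asymp\rho^{d+1}$.

Take $L=16/\rho^2$ and normalize $g_L$. Each of these $N$ pieces then has significance $\gtrsim\rho^{d+1}\gtrsim1/n$. Lemma 6 with $\eta=c/n$ gives a family in $\mathcal L_{N+1}\subset\mathcal L_k$ whose minimax risk is $\gtrsim N/n\asymp\min\{k/n,\,n^{-2/(d+1)}\}$. $\square$
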